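# A Short Completeness Proof for a Repaired Refinement Operator for the $\mathcal{ALC}$ Description Logic

Claude

*Autonomous unpublished manuscript*

**Abstract** Refinement operators let a learner search for a description logic concept by specialising hypotheses step by step. Lehmann and Hitzler defined such an operator for $\mathcal{ALC}$ and argued for its completeness by way of a special normal form. We show that their operator, as printed, is incomplete. Once $\forall r.\top$ is admitted as a refinement of $\top$, it is complete over every TBox and every finite signature with at least one concept name. Our proof is a single induction with four short cases and does not need the special normal form. For the repaired operator we also derive their results on the proper closure and on the correctness of the learning algorithm.

## 1 Introduction

Ontologies for the Semantic Web are costly to write by hand, so it is attractive to learn concept definitions from examples. One established method, inherited from Inductive Logic Programming, starts from the most general concept and specialises it with a refinement operator. Such a learner can only find what its operator can reach. The central question about an operator is therefore whether it is complete.

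Lehmann and Hitzler [8] base their learning algorithm for $\mathcal{ALC}$ on the completeness of an operator $\rho_\downarrow$. Their argument has three stages. It rewrites concepts into a special class $S_\downarrow$. It then uses an induction with a nested case analysis to reach the members of $S_\downarrow$ from $\top$. Finally, it passes from $\top$ to other starting points.

We replace all three stages by one statement: *from any concept $D$ in negation normal form, and for any concept $C$, one can reach a concept equivalent to $D\sqcap C$.* Because $D$ is arbitrary, the induction hypothesis settles conjunctions at once. It also settles disjunctions, by a case split on one concept name.

The operator needs a correction first, because the completeness claim of [8] is false as printed. Over a finite signature with at least one concept name, this paper provides:

1. a short proof that $\rho_\downarrow$ is complete once $\forall r.\top$ is a refinement of $\top$ for each role $r$ (Theorem 1),
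2. for this repaired operator, a complete and proper closure and the correctness of the learning algorithm (Proposition 2 and Theorem 2),
3. a solvable learning problem on which the unrepaired algorithm fails (Proposition 3).

Section 2 fixes notation. Section 3 treats the operator and its closure, and Section 4 the algorithm. Section 5 shows why a repair is needed. Sections 6 and 7 discuss earlier work and conclude. We use no result of [8]; its statement numbers refer to the version that includes proofs.

## 2 Preliminaries

### 2.1 Description Logics

We use the standard syntax and semantics of $\mathcal{ALC}$ [1]. The set $N_C$ of concept names is finite and non-empty, and the set $N_R$ of roles is finite. These assumptions are also used in [8]. A *literal* is a concept $A$ or $\neg A$ with $A\in N_C$, and a *restriction* is a concept $\exists r.C$ or $\forall r.C$. Conjunctions and disjunctions have two or more arguments.

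Every concept is equivalent to one in *negation normal form* (NNF), where negation occurs only in literals. The *length* $|C|$ counts the occurrences of concept, role, quantifier and connective symbols in $C$, including $\top$ and $\bot$. There are finitely many concepts of each length. We write $C\simeq D$, and call $C$ and $D$ *weakly equal*, if they differ only in the order of arguments of conjunctions and disjunctions.

Fix a knowledge base $\mathcal K$ with TBox $\mathcal T$. The symbols $\sqsubseteq$ and $\equiv$ denote subsumption and equivalence in all interpretations. The symbols $\sqsubseteq_{\mathcal T}$ and $\equiv_{\mathcal T}$ refer to the models of $\mathcal T$, and $\sqsubset_{\mathcal T}$ is strict subsumption. The only outside result we need is that $C\sqsubseteq_{\mathcal T}D$ and $\mathcal K\models C(a)$ are decidable for $\mathcal{ALC}$ knowledge bases [1].

### 2.2 Learning with Refinement Operators

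**Definition 1 (learning problem).** *Let finite sets of objects be given as positive and negative examples. A concept $C$* covers *an object $a$ if $\mathcal K\models C(a)$. It is a* solution *if it covers all positive examples and no negative example.*

**Definition 2 (refinement operator).** *A* downward refinement operator *$\rho$ maps each NNF concept $D$ to a set of NNF concepts $E\sqsubseteq_{\mathcal T}D$. A concept is* reachable *from $D$ if it results from $D$ by zero or more steps of $\rho$. The operator is*

- complete *if, whenever $C\sqsubset_{\mathcal T}D$ with $D$ in NNF, some $E\equiv_{\mathcal T}C$ is reachable from $D$,*
- weakly complete *if this holds for $D=\top$,*
- proper *if $E\in\rho(D)$ implies $E\not\equiv_{\mathcal T}D$.*

In [8], completeness is written with $E\equiv C$, but it has to be read relative to $\mathcal T$. For $\mathcal T=\{A\sqsubseteq\exists r.\top\}$, everything that $\rho_\downarrow$ reaches from $\exists r.\top$ is subsumed by $\exists r.\top$ even without the TBox, whereas $A$ is not. For weak completeness of $\rho_\downarrow$ we do obtain $E\equiv C$.

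## 3 The Refinement Operator

Let $\mathrm{nb}_\downarrow(A)$ be the set of concept names $A'\sqsubset_{\mathcal T}A$ such that no concept name lies strictly between $A'$ and $A$. Define $\mathrm{nb}_\uparrow(A)$ dually.

The operator depends on a set $M$ of concepts, which we call *seeds*. The set used in [8] is the least set $M_0$ that

- contains $A$ if $\mathrm{nb}_\uparrow(A)=\emptyset$, contains $\neg A$ if $\mathrm{nb}_\downarrow(A)=\emptyset$, and contains $\exists r.\top$ for every role $r$,
- contains $\forall r.m$ for every $m\in M_0$ and every role $r$.

Except in Section 5, we use the repaired set
$$M=M_0\cup\{\forall r.\top\mid r\in N_R\}.$$

The following rules are those of [8, Figure 1].

- **(R1)** $\top\rightsquigarrow m_1\sqcup\dots\sqcup m_n$ for all $n\ge1$ and all seeds $m_1,\dots,m_n$, not necessarily distinct.
- **(R2)** $A\rightsquigarrow A'$ for $A'\in\mathrm{nb}_\downarrow(A)$, and $\neg A\rightsquigarrow\neg A'$ for $A'\in\mathrm{nb}_\uparrow(A)$.
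- **(R3)** $D\rightsquigarrow D\sqcap G$ if $\top\rightsquigarrow G$ and $D$ is a literal, a restriction or a disjunction.
- **(R4)** If $X\rightsquigarrow X'$, then $\exists r.X\rightsquigarrow\exists r.X'$ and $\forall r.X\rightsquigarrow\forall r.X'$. Likewise, one argument $X$ of a conjunction or disjunction may be replaced by $X'$.
- **(R5)** $\forall r.A\rightsquigarrow\forall r.\bot$ if $\mathrm{nb}_\downarrow(A)=\emptyset$.

The set $\rho_\downarrow(D)$ consists of all $E$ with $D\rightsquigarrow E$, together with $\bot$ if $D=\top$. We write $\rightsquigarrow^*$ for a chain of zero or more steps and $\rightsquigarrow^+$ for a chain of at least one step.

**Proposition 1.** *$\rho_\downarrow$ is a downward refinement operator, and none of its steps decreases length.*

*Proof.* Both properties are immediate for (R1)–(R3), for (R5) and for the step from $\top$ to $\bot$. Rule (R4) preserves them, since $\exists r$, $\forall r$, $\sqcap$ and $\sqcup$ are monotone. ∎

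### 3.1 Completeness of the Operator

By (R4), a whole chain can be run inside a restriction, or inside one argument of a conjunction or disjunction. We use this without further mention.¹

**Lemma 1 (basic chains).**

(a) *Every literal is reachable from a seed.*

(b) *If $\top\rightsquigarrow^+X$, then for every NNF concept $D$ there is an $E$ with $D\rightsquigarrow^*E\equiv D\sqcap X$.*

*Proof.* (a) Starting at $A$, pass to upper neighbours for as long as possible. As $N_C$ is finite, this ends at a seed, and the reversed path is an (R2)-chain to $A$. For $\neg A$, pass to lower neighbours instead and negate the names on the path.

(b) Let $\top\rightsquigarrow G\rightsquigarrow^*X$. If $D=\top$, take $E=X$. If $D=\bot$, take $E=D$. If $D$ is a literal, a restriction or a disjunction, then $D\rightsquigarrow D\sqcap G\rightsquigarrow^*D\sqcap X$. If $D$ is a conjunction, apply the claim to its first argument, by induction on $D$. ∎

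**Theorem 1 (completeness of the repaired operator).** *For every concept $C$ and every NNF concept $D$ there is an $E$ with*
$$D\rightsquigarrow^*E\equiv D\sqcap C.$$
*In particular, $\rho_\downarrow$ with the seed set $M$ is weakly complete and complete.*

*Proof.* Fix $A\in N_C$. Only the meaning of $C$ matters, so we take $C$ in NNF and write $A\sqcup\neg A$ for $\top$ and $A\sqcap\neg A$ for $\bot$. Thus $C$ is built from literals by restrictions and binary $\sqcap$ and $\sqcup$. We use induction on $C$, for all $D$ simultaneously.

- $C=C_1\sqcap C_2$: Two applications of the induction hypothesis give $D\rightsquigarrow^*E_1\equiv D\sqcap C_1$ and then $E_1\rightsquigarrow^*E\equiv E_1\sqcap C_2$.

In the other cases it suffices, by Lemma 1(b), to find a chain $\top\rightsquigarrow^+X\equiv C$.

- $C$ is a literal: By Lemma 1(a), $\top\rightsquigarrow m\rightsquigarrow^*C$ for some seed $m$.
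- $C=Qr.C_1$ with $Q\in\{\exists,\forall\}$: The induction hypothesis gives $\top\rightsquigarrow^*E_1\equiv C_1$. Hence $\top\rightsquigarrow Qr.\top\rightsquigarrow^*Qr.E_1\equiv C$.
- $C=C_1\sqcup C_2$: By Lemma 1(a) and the induction hypothesis, there are seeds $m,m'$ such that, for $i=1,2$,
$$m\rightsquigarrow^*A\rightsquigarrow^*E_i\equiv A\sqcap C_i,\qquad m'\rightsquigarrow^*\neg A\rightsquigarrow^*E_i'\equiv\neg A\sqcap C_i.$$
Since $E_i\sqcup E_i'\equiv C_i$, we obtain
$$\top\rightsquigarrow m\sqcup m'\sqcup m\sqcup m'\rightsquigarrow^*E_1\sqcup E_1'\sqcup E_2\sqcup E_2'\equiv C.$$

This completes the induction. For $D=\top$ we have $E\equiv C$, and for $C\sqsubset_{\mathcal T}D$ we have $E\equiv D\sqcap C\equiv_{\mathcal T}C$. ∎

¹ We do not merge nested conjunctions or nested disjunctions, but the proofs also work if they are merged after every step. Merging could only obstruct a chain running in a disjunct that itself turns into a disjunction. The disjuncts we refine start as seeds, so they remain literals, restrictions or conjunctions.

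### 3.2 Properness

The operator $\rho_\downarrow$ is not proper. Following [2,8], we group its steps into larger ones.

**Definition 3 ($\rho_\downarrow^{cl}$).** *$E\in\rho_\downarrow^{cl}(D)$ iff $E\not\equiv_{\mathcal T}D$ and some $\rho_\downarrow$-chain leads from $D$ to $E$ with all intermediate concepts $\mathcal T$-equivalent to $D$.*²

**Proposition 2 (closure of the repaired operator).** *$\rho_\downarrow^{cl}$ is a proper, weakly complete and complete downward refinement operator. Given $D$ and $n$, the set $\{E\in\rho_\downarrow^{cl}(D)\mid |E|\le n\}$ is finite and computable.*

*Proof.* The operator is proper by definition and downward by Proposition 1.

Take a chain provided by Theorem 1. Cut it after each step that changes the $\mathcal T$-equivalence class, and discard what follows the last such step (the whole chain, if there is none). Each piece is a step of $\rho_\downarrow^{cl}$, and the class of the end point is unchanged. This proves both completeness claims.

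By Proposition 1, a chain ending in a concept of length at most $n$ stays among the finitely many concepts of length at most $n$. Both $\equiv_{\mathcal T}$ and the step relation of $\rho_\downarrow$ are decidable. The required set is therefore found by searching a finite, computable graph. ∎

² Here too [8] writes $\equiv$ for the intermediate concepts, and $\equiv_{\mathcal T}$ is needed. Take two concept names, no roles and $\mathcal T=\{A\sqsubseteq B\}$. Every chain from $\top$ to a concept $\mathcal T$-equivalent to $A\sqcup\neg B$ begins with a disjunction containing both seeds $B$ and $\neg A$. That disjunction is equivalent to $\top$ only relative to $\mathcal T$.

## 4 The Learning Algorithm

The algorithm of [8] grows a tree whose nodes are labelled by concepts. Each node has a counter $h$, called its *horizontal expansion*. A node is *active* if its label covers all positive examples and no earlier node has a weakly equal label.

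To *expand* a node with label $D$ and counter $h$, add a child for each $E\in\rho_\downarrow^{cl}(D)$ with $|E|=h+1$, and then increase the counter of the expanded node by one. Each child starts with counter $|E|-1$. Its label may be reordered to a weakly equal concept.

**Algorithm 1.** The input includes a factor $f\in(0,1]$.

1. Create a root with label $\top$ and counter $0$, and set $\mu:=0$.
2. While no label is a solution:
   - (i) choose an active node, let $h$ be its counter, and expand it;
   - (ii) set $\mu:=\max(\mu,\lceil f\cdot(h+1)\rceil)$;
   - (iii) while some active node has a counter below $\mu$, expand it.
3. Return a solution from the tree.

In [8], the choice in (i) is made by a fitness heuristic. Our proof allows any choice. The root is always active, so a choice is always available.

**Theorem 2 (correctness with the repaired operator).** *If the learning problem has a solution, then Algorithm 1 terminates and returns a solution.*

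*Proof.* Each expansion takes finite time by Proposition 2. Moreover, for every $k$, only finitely many expansions are applied to nodes whose current counter is below $k$. Indeed, such nodes have labels of length at most $k$, active nodes have distinct labels, and every expansion raises a counter. In particular, loop (iii) always terminates.

Suppose that the outer loop runs forever. By the same count, the values $h$ in (i) are unbounded. So $\mu$ tends to infinity, and hence so does the counter of every active node. No refinement of $D$ is shorter than $D$, so an active node with label $D$ eventually has a child for every element of $\rho_\downarrow^{cl}(D)$.

By Proposition 2 there is a $\rho_\downarrow^{cl}$-chain $\top=C_0,\dots,C_n$ ending in a solution. Each $C_i$ subsumes $C_n$ relative to $\mathcal T$, so it covers all positive examples. We show by induction that some active node receives a label weakly equal to $C_i$. For $i=0$ this is the root. The rules do not depend on the order of arguments, so an active node with label $\simeq C_i$ eventually has a child with label $\simeq C_{i+1}$. The earliest node with such a label is active.

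For $i=n$ the tree contains a solution, so the outer loop stops. This is a contradiction. ∎

## 5 The Need for the Repair

The proof of [8, Proposition 2] asserts that $\forall r.C$ is reachable from $\top$ whenever $C$ is. With the seed set $M_0$, however, a universal restriction starts as $\forall r.m$ for a single seed $m$, and its filler can only become more specific. The resulting gap cannot be closed by passing to an equivalent concept.

**Proposition 3 (failure of the printed operator).** *Let $N_C=\{A\}$, $N_R=\{r\}$ and $\mathcal T=\emptyset$, and use the seed set $M_0$. There is a learning problem that is solved by $C^*=\forall r.(A\sqcup\exists r.\top)$ but by no concept reachable from $\top$. Hence $\rho_\downarrow$ is neither weakly complete nor complete, and Algorithm 1 does not terminate on this problem.*

*Proof.* Let $a$ be the positive example and $b$ the negative example, and let
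$$\mathcal K=\{\neg A(a),\ C^*(a),\ \neg A(b),\ r(b,b),\ r(b,c),\ (A\sqcap\forall r.\bot)(c)\}.$$
Then $C^*$ covers $a$. It does not cover $b$, as shown by the model on $\{a,b,c,z\}$ with $A=\{c\}$ and $r=\{(b,b),(b,c),(b,z)\}$. So $C^*$ is a solution.

Call a concept *bounded* if it is built by $\sqcap$ and $\sqcup$ from $\top$, $\bot$, literals, arbitrary concepts $\exists r.X$, and concepts $\forall r.Y$ with $Y\sqsubseteq m$ for some $m\in M_0$. Every seed is bounded. Outside restrictions, a step introduces only $\bot$, literals and disjunctions of seeds. Inside a restriction, it specialises the filler. Hence every concept reachable from $\top$ is bounded.

It remains to show that a bounded concept $C$ covering $a$ also covers $b$. Take any model of $\mathcal K$. Add a new element $x\notin A$ whose successors are exactly $b$ and $c$, and reinterpret $a$ as $x$. The old elements satisfy the same concepts as before, and the result is again a model of $\mathcal K$. So $C$ holds at $x$.

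Every $m\in M_0$ fails at $b$ or at $c$. The seed $A$ fails at $b$, and the seeds $\neg A$ and $\exists r.\top$ fail at $c$. By induction, a seed $\forall r.m'$ fails at $b$, since $b$ and $c$ are both successors of $b$.

Consequently, every concept $\forall r.Y$ with $Y\sqsubseteq m\in M_0$ fails at $x$. Every literal or existential restriction that holds at $x$ also holds at $b$. As $\sqcap$ and $\sqcup$ are monotone, $C$ holds at $b$, and it did so in the original model. ∎

Thus Propositions 2, 3 and 5 of [8] do not hold as printed.

**Remark.** Our proof uses the new seeds only in the case $C=\forall r.C_1$. Suppose that some concept name $U$ satisfies $U\equiv_{\mathcal T}\top$. Then $\forall r.U\in M_0$, and that case can be replaced by $\top\rightsquigarrow\forall r.U\rightsquigarrow^*\forall r.E_1$ with $E_1\equiv_{\mathcal T}U\sqcap C_1\equiv_{\mathcal T}C_1$. For such TBoxes, Theorem 1 (with $\equiv_{\mathcal T}$ in place of $\equiv$), Proposition 2 and Theorem 2 hold for the unchanged operator.

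## 6 Related Work

The closest work is [8], which was preceded by Lehmann's thesis [5]. The operator, the algorithm, the walk through the hierarchy in Lemma 1(a) and the use of $D\sqcap C$ as a witness for completeness all come from [8]. The closure construction goes back to Badea and Nienhuys-Cheng [2]. The Property Theorem quoted in [8] belongs to the companion paper [7]; we neither use it nor reprove it.

The difference lies in the induction. In [8], each disjunct is grown from a seed in its given syntactic shape. A disjunct such as $(A_1\sqcup A_2)\sqcap(A_3\sqcup A_4)$ does not fit this scheme. This is why that proof needs the class $S_\downarrow$, seven rewrite rules, and seven subcases within the case of disjunction. In Theorem 1, every disjunct is grown from $A$ or $\neg A$, whatever its shape, so none of this is needed. The identity $C\equiv(A\sqcap C)\sqcup(\neg A\sqcap C)$ behind this step is the familiar Boole–Shannon case split. Our bounded search also dispenses with the analysis of equal-length chains in [8, Lemma 2].

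Lehmann and Hitzler later published a richer operator [9]. As we recall it, that operator has $\forall r.\top$ among its seeds, and its completeness proof still passes through a normal form like $S_\downarrow$. We have not rechecked this against the text, and we claim no priority for the repair. We know of no earlier completeness proof for this operator that avoids the normal form, and of no earlier counterexample to the printed version.

For the weaker logic $\mathcal{EL}$, Lehmann and Haase [6] give an operator that is finite, proper and complete. Bounded fitting [3,4] finds solutions by searching through concepts of increasing size. Its completeness does not depend on what a refinement operator can reach.

## 7 Conclusions and Further Work

The operator printed in [8] misses some universal restrictions. With one extra seed per role it is complete over finite signatures with a concept name. The proof becomes short once the starting concept is allowed to vary in the induction. The properties of the closure and the correctness of the learning algorithm then follow from elementary finiteness arguments.

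It would be useful to know whether the same induction applies to operators that take role hierarchies, domains and ranges into account, or that support number restrictions.
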